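# A Short Proof of the Optimal AMISE Estimate on the Rotation Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hielscher showed that, for a density on $\mathrm{SO}(3)$ of Sobolev smoothness $s>0$, a Jackson type kernel minimizes the asymptotic mean integrated squared error (AMISE) among square integrable zonal kernels with integral one. He also determined the asymptotics of the minimum. We give a short proof of this theorem, including its constant, bandwidth and remainder. After taking cube roots, Minkowski's inequality compares the error with its continuous analogue uniformly in the bandwidth. The resulting bounds are explicit and hold for every sample size.

## 1 Introduction

The accuracy of a kernel density estimator depends on both the shape and the bandwidth of its kernel. On the rotation group, where such estimators are used in texture analysis, the two can be optimized together in Fourier space.

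Let $X_1,\dots,X_N$ be independent random rotations with density $f\in L^2(\mathrm{SO}(3))$ with respect to the normalized Haar measure $\lambda$. By a *kernel* we mean a real function $\psi\in L^2(\mathrm{SO}(3))$ that has integral one and is zonal, i.e., invariant under conjugation. The associated estimator and its mean integrated squared error are

$$f^*_\psi(x)=\frac1N\sum_{n=1}^N\psi(X_n^{-1}x),\qquad \mathrm{MISE}(f^*_\psi)=\mathbb E\,\|f-f^*_\psi\|^2 .$$

Convergence rates for smooth densities on closed Riemannian manifolds go back to Hendriks [4] and Pelletier [7]. On $\mathrm{SO}(3)$, Hielscher [5] introduced an upper bound $\mathrm{AMISE}_{2,s}$ for the MISE, which depends on $f$ only through the Sobolev semi-norm $\|f\|_{2,s}$, $s>0$. His main result [5, Theorem 11] applies whenever this semi-norm is finite. It states that a Jackson type kernel minimizes the bound, and that the minimum is

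$$R+\mathcal O\big(N^{-\frac{2s+1}{2s+3}}\big),\qquad R=A\,\|f\|_{2,s}^{\frac6{2s+3}}N^{-\frac{2s}{2s+3}},$$

with an explicit constant $A$. The same expansion holds at an explicit bandwidth $L_*$.

The reduction to Jackson type kernels takes only a few lines, and most of the work lies in evaluating the minimum. In [5] the variance is split into three power sums, which are bounded from both sides by integrals with unspecified shifts. The minimizers of the two resulting bounds must then be located. A second route uses the fact that the Jackson type kernel is Pinsker's filter [8], see also [9, Chapter 3]. There the bandwidth is defined by an implicit equation, which is solved asymptotically and inserted into the risk. Allard [1] carries this out for general ellipsoids, with higher order terms, by means of integrals of a counting function. Further applications are given in [2].

The proof given here needs neither the power sum estimates, nor the location of a perturbed minimizer, nor an implicit equation. They are replaced by Lemma 1, a triangle inequality whose error term does not depend on the bandwidth and therefore survives minimization. In Theorem 3 we obtain, for all $s>0$, all densities with $\|f\|_{2,s}<\infty$ and all $N\ge1$,

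$$\Big|\min_\psi \mathrm{AMISE}_{2,s}(f^*_\psi)^{1/3}-R^{1/3}\Big|\le\varepsilon_N,\qquad \varepsilon_N:=\Big(\frac4{3N}\Big)^{1/3}, \tag{1}$$

together with the same bound at the bandwidth $L_*$. Cubing gives Hielscher's expansion. In Theorem 4 the same lemma yields the companion result [5, Theorem 12] for nonconstant densities whose Fourier coefficients decay with order $s>\frac12$, with a corrected constant. As in these two theorems of [5], optimality always refers to the AMISE and to the class of kernels.

Several ingredients are not new. Lemma 2 is the usual bias–variance estimate, and the reduction to Jackson type kernels is Hielscher's argument. Writing a spectral sum as an average of the counting function is classical and is the starting point of [1]. Our contribution is to estimate this average on the cube root scale. The later journal article [6] was not available to us, so all comparisons refer to the preprint [5].

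## 2 Harmonic Analysis on the Rotation Group

### 2.1 Zonal Functions and Sobolev Semi-Norms

We use the following standard form of the Peter–Weyl theorem, cf. [3, Chapter 5]. The space $L^2(\mathrm{SO}(3))$ is the orthogonal sum of harmonic subspaces of dimension $(2\ell+1)^2$, $\ell=0,1,\dots$, the first of which consists of the constants. The corresponding characters $\chi_\ell$ form an orthonormal basis of the zonal functions. The orthogonal projection onto the $\ell$-th subspace is $P_\ell f=(2\ell+1)f*\chi_\ell$, where $f*h(x)=\int f(y)h(y^{-1}x)\,\mathrm d\lambda(y)$.

Consequently, every kernel has an expansion $\psi=\sum_{\ell\ge0}(2\ell+1)\hat\psi(\ell)\chi_\ell$ with $\hat\psi(0)=1$, and

$$\|\psi\|^2=\sum_{\ell=0}^\infty(2\ell+1)^2\hat\psi(\ell)^2,\qquad P_\ell(f*\psi)=\hat\psi(\ell)P_\ell f. \tag{2}$$

For real $L\ge0$ put $\nu_L=\sqrt{L(L+1)}$, so that $L\le\nu_L\le L+\frac12$. The Sobolev semi-norms of [5] are

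$$\|f\|_{2,s}^2=\sum_{\ell\ge1}\nu_\ell^{2s}\|P_\ell f\|^2,\qquad \|f\|_{\infty,s}^2=\sup_{\ell\ge1}\nu_\ell^{2s}\|P_\ell f\|^2 .$$

### 2.2 Spectral Sums

The next lemma compares sums as in (2) with integrals. In its application, $B$ will be the bias term and $T$ the bandwidth.

**Lemma 1.** *Let $g\colon[0,\infty)\to[0,1]$ be continuous and nonincreasing with $g(0)=1$ and $C_g:=4\int_0^\infty u^2g(u)\,\mathrm du<\infty$. Let $x_\ell\in[\ell,\ell+\frac12]$ for $\ell=0,1,\dots$ Then for all $B\ge0$, $T>0$ and $N\ge1$,*

$$\left|\Big(B+\frac1N\sum_{\ell=0}^\infty(2\ell+1)^2g(x_\ell/T)\Big)^{1/3}-\Big(B+\frac{C_gT^3}N\Big)^{1/3}\right|\le\varepsilon_N .$$

*Proof.* For $t\ge0$ let $n$ be the number of indices $\ell$ with $x_\ell<t$, and define $m(t)\ge0$ by

$$\tfrac43\,m(t)^3=\sum_{x_\ell<t}(2\ell+1)^2=\sum_{\ell=0}^{n-1}(2\ell+1)^2=\tfrac43\,\big(n-\tfrac12\big)\,n\,\big(n+\tfrac12\big).$$

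Then $n-\frac12\le m(t)\le n$ and $n-1\le t\le n+\frac12$, so $|m(t)-t|\le1$.

Since $g$ decreases from $1$ to $0$, there is a random variable $U>0$ with $\mathbb P(U>u)=g(u)$. Tonelli's theorem gives

$$\sum_{\ell=0}^\infty(2\ell+1)^2g(x_\ell/T)=\tfrac43\,\mathbb E\big[m(TU)^3\big],\qquad C_gT^3=\tfrac43\,\mathbb E\big[(TU)^3\big].$$

The two cube roots in the lemma are therefore the lengths of the vectors

$$\big(B^{1/3},\,\varepsilon_N\,m(TU)\big)\quad\text{and}\quad\big(B^{1/3},\,\varepsilon_N\,TU\big)$$

in the norm $(y,Y)\mapsto(|y|^3+\mathbb E|Y|^3)^{1/3}$. These vectors have distance at most $\varepsilon_N$, and Minkowski's inequality proves the claim. □

## 3 MISE Estimates

For a kernel $\psi$ and $s>0$ let $b(\psi)=\sup_{\ell\ge1}\nu_\ell^{-s}|1-\hat\psi(\ell)|$. The two error functionals of [5] are

$$\begin{aligned}
\mathrm{AMISE}_{2,s}(f^*_\psi)&=\|f\|_{2,s}^2\,b(\psi)^2+N^{-1}\|\psi\|^2,\\
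\mathrm{AMISE}_{\infty,s}(f^*_\psi)&=\|f\|_{\infty,s}^2\sum_{\ell\ge1}\nu_\ell^{-2s}\big(1-\hat\psi(\ell)\big)^2+N^{-1}\|\psi\|^2,
\end{aligned}$$

the second being used for $s>\frac12$. We recall why upper bounds for them are also upper bounds for the MISE.

**Lemma 2.** *For every kernel $\psi$, each of the two functionals is at least $\mathrm{MISE}(f^*_\psi)$, provided the corresponding semi-norm of $f$ is finite.*

*Proof.* The estimator is the average of $N$ independent random elements $\psi(X_n^{-1}\,\cdot)$ of $L^2(\mathrm{SO}(3))$, each with norm $\|\psi\|$ and mean $f*\psi$. Hence

$$\mathrm{MISE}(f^*_\psi)=\|f-f*\psi\|^2+N^{-1}\big(\|\psi\|^2-\|f*\psi\|^2\big).$$

By (2), the first term equals

$$\sum_{\ell\ge1}\Big[\nu_\ell^{-2s}\big(1-\hat\psi(\ell)\big)^2\Big]\Big[\nu_\ell^{2s}\|P_\ell f\|^2\Big].$$

Bounding the first or the second bracket by its supremum gives the two assertions. □

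## 4 AMISE Estimates

### 4.1 The Jackson Type Kernel

The Jackson type kernel $\phi_L$ of real bandwidth $L>0$ is defined by

$$\hat\phi_L(\ell)=\big(1-(\nu_\ell/\nu_L)^s\big)_+,\qquad \ell=0,1,\dots,$$

where $y_+=\max\{y,0\}$. It is the constant $1$ for $L\le1$, and we also set $\phi_0=1$. The following theorem contains [5, Theorem 11].

**Theorem 3.** *Let $s>0$, $N\ge1$, and let $f\in L^2(\mathrm{SO}(3))$ be a probability density with $S=\|f\|_{2,s}<\infty$. Put*

$$C=\frac43-\frac8{s+3}+\frac4{2s+3},\qquad A=\Big(\big(\tfrac{2s}3\big)^{-\frac{2s}{2s+3}}+\big(\tfrac{2s}3\big)^{\frac3{2s+3}}\Big)C^{\frac{2s}{2s+3}},$$

$$L_*=\Big(\frac{2sNS^2}{3C}\Big)^{\frac1{2s+3}},\qquad R=A\,S^{\frac6{2s+3}}N^{-\frac{2s}{2s+3}} .$$

*(i) The minimum of $\mathrm{AMISE}_{2,s}(f^*_\psi)$ over all kernels $\psi$ is attained by some $\phi_L$ with $L>0$.*

*(ii) With $\varepsilon_N$ as in (1),*

$$\big(R^{1/3}-\varepsilon_N\big)^3\le\min_{L>0}\mathrm{AMISE}_{2,s}(f^*_{\phi_L})\le\mathrm{AMISE}_{2,s}(f^*_{\phi_{L_*}})\le\big(R^{1/3}+\varepsilon_N\big)^3 . \tag{3}$$

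*In particular, for fixed $s$ and $f$, both middle terms equal $R+\mathcal O\big(N^{-\frac{2s+1}{2s+3}}\big)$.*

*(iii) If $f$ is not constant and $L_N$ is any optimal bandwidth for sample size $N$, then $L_N/L_*\to1$ as $N\to\infty$.*

*Proof.* If $S=0$, the kernel $1$ is optimal with value $1/N\le\varepsilon_N^3$, and the assertions hold. Let $S>0$ and define, for $L>0$,

$$F(L)=S^2\nu_L^{-2s}+N^{-1}\|\phi_L\|^2,\qquad H(L)=S^2L^{-2s}+N^{-1}CL^3 .$$

(i) Since $b(\phi_L)=\min\{\nu_1^{-s},\nu_L^{-s}\}$, we have $\mathrm{AMISE}_{2,s}(f^*_{\phi_L})\le F(L)$, with equality for $L\ge1$.

Conversely, let $\psi$ be any kernel. Its coefficients tend to zero, so $0<b(\psi)<\infty$, and $b(\psi)=\nu_L^{-s}$ for some $L>0$. Then $\hat\psi(\ell)\ge1-(\nu_\ell/\nu_L)^s$, and thus $|\hat\psi(\ell)|\ge\hat\phi_L(\ell)$ for every $\ell$. By (2), $\mathrm{AMISE}_{2,s}(f^*_\psi)\ge F(L)$.

The continuous function $F$ tends to infinity at both ends of $(0,\infty)$, so it has a minimizer. By the two inequalities above, the corresponding Jackson type kernel is optimal, and the optimal value is $\min F$.

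(ii) Take $g(u)=(1-u^s)_+^2$, for which $C_g=4\int_0^1u^2(1-u^s)^2\,\mathrm du=C$. We have

$$\hat\phi_L(\ell)^2=g(\nu_\ell/\nu_L)\le g(\ell/L),$$

because $\nu_\ell/\nu_L\ge\ell/L$ for $\ell\le L$, and both sides vanish for $\ell>L$. Apply Lemma 1 with $(x_\ell,T)=(\nu_\ell,\nu_L)$ and with $(x_\ell,T)=(\ell,L)$, in both cases with $B=S^2T^{-2s}$. Since $\nu_L\ge L$, this gives

$$H(\nu_L)^{1/3}-\varepsilon_N\le F(L)^{1/3}\le H(L)^{1/3}+\varepsilon_N\qquad\text{for all }L>0. \tag{4}$$

Differentiation shows that $H$ has its minimum at $L_*$, where $H(L_*)=R$. The left inequality in (4) therefore gives the lower bound in (3), and the right inequality at $L=L_*$ gives the upper bound. Finally, $\varepsilon_N/R^{1/3}\to0$, so both bounds differ from $R$ by $\mathcal O(R^{2/3}\varepsilon_N)=\mathcal O\big(N^{-\frac{2s+1}{2s+3}}\big)$.

(iii) Bandwidths $L\le1$ give an AMISE of at least $2^{-s}S^2$, whereas the minimum tends to zero. For large $N$ we therefore have $L_N>1$ and $F(L_N)=\min F$. By (3) and (4),

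$$R^{1/3}\le H(\nu_{L_N})^{1/3}\le R^{1/3}+2\varepsilon_N,$$

so $H(\nu_{L_N})/R\to1$. The function

$$r\mapsto\frac{H(rL_*)}R=\frac{3r^{-2s}+2s\,r^3}{2s+3}$$

does not depend on $N$. It decreases strictly to the value $1$ on $(0,1]$ and increases strictly on $[1,\infty)$. Hence $\nu_{L_N}/L_*\to1$. The claim follows from $|\nu_{L_N}-L_N|\le\frac12$ and $L_*\to\infty$. □

### 4.2 Polynomially Decaying Fourier Coefficients

For the second functional the optimal kernel is found coefficient by coefficient, as in [5] and, on the real line, in [10]. Lemma 1 then evaluates the minimum.

**Theorem 4.** *Let $s>\frac12$, $N\ge1$, and let $f\in L^2(\mathrm{SO}(3))$ be a probability density with $0<S=\|f\|_{\infty,s}<\infty$. Among all kernels, $\mathrm{AMISE}_{\infty,s}$ is minimized by the kernel with coefficients*

$$\hat\psi_{\mathrm{opt}}(\ell)=\frac{NS^2}{NS^2+(2\ell+1)^2\nu_\ell^{2s}} .$$

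*It satisfies $\big|\mathrm{AMISE}_{\infty,s}(f^*_{\psi_{\mathrm{opt}}})^{1/3}-R_\infty^{1/3}\big|\le\varepsilon_N$, where*

$$R_\infty=\frac{2^{\frac{s-2}{s+1}}\,\pi}{(s+1)\sin\frac{3\pi}{2s+2}}\;S^{\frac6{2s+2}}N^{-\frac{2s-1}{2s+2}} . \tag{5}$$

*In particular, for fixed $s$ and $f$, the minimum equals $R_\infty+\mathcal O\big(N^{-\frac{2s}{2s+2}}\big)$.*

*Proof.* For $\ell\ge1$, the coefficient $z=\hat\psi(\ell)$ contributes $p(1-z)^2+qz^2$ to the functional, where $p=S^2\nu_\ell^{-2s}$ and $q=(2\ell+1)^2/N$. This is smallest at $z=p/(p+q)=\hat\psi_{\mathrm{opt}}(\ell)$, where it equals $q\,\hat\psi_{\mathrm{opt}}(\ell)$. The degree $\ell=0$ contributes $1/N$. As $\hat\psi_{\mathrm{opt}}(\ell)=\mathcal O(\ell^{-2s-2})$, these coefficients define a kernel, and the minimum is

$$N^{-1}\sum_{\ell=0}^\infty(2\ell+1)^2\hat\psi_{\mathrm{opt}}(\ell).$$

Now $\hat\psi_{\mathrm{opt}}(\ell)=g(x_\ell/T)$ with

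$$g(u)=\frac1{1+u^{2s+2}},\qquad x_\ell=\Big(\big(\ell+\tfrac12\big)^2\nu_\ell^{2s}\Big)^{\frac1{2s+2}}\in\big[\ell,\ell+\tfrac12\big],\qquad T=\Big(\frac{NS^2}4\Big)^{\frac1{2s+2}}.$$

Euler's integral $\int_0^\infty u^2(1+u^a)^{-1}\,\mathrm du=\pi/(a\sin\frac{3\pi}a)$, valid for $a>3$, gives $C_gT^3/N=R_\infty$. Lemma 1 with $B=0$ proves the inequality, and cubing gives the remainder. □

Formula (5) corrects [5, (28)], where the power of two is printed as $2^{\frac{2-s}{s+1}}$ and the exponent of the semi-norm as $\frac2{2s+2}$. The optimal kernel, the rate and the order of the remainder agree with those stated there.
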